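\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\Lin}{\mathcal L}
\newcommand{\se}{\mathrm{se}}
\newcommand{\hse}{\widehat{\mathrm{se}}}
\newcommand{\sS}{\mathsf S}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}

\title{Minimax and adaptive uniform rates for one-step smoothing splines instrumental regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beyhum, Lapenta and Lavergne introduced a smoothing splines estimator for nonparametric instrumental regression that needs no first stage. They bounded its uniform error, and left open rate optimality and the theory of a data-driven penalty. We first sharpen their bound under their own assumptions. For mildly ill-posed, exactly identified models, we then show that the unmodified estimator and its derivative attain the minimax uniform rates, logarithmic factor included. The lower bound holds for each fixed law of the regressor and the instrument. For rough functions the optimal penalty is of smaller order than $1/n$, and every penalty allowed by the earlier theory loses a power of $n$. A single data-driven penalty attains both optimal rates without knowledge of the smoothness or of the degree of ill-posedness.
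\end{abstract}

\section{Introduction}

This paper is about the instrumental regression model
\begin{equation}\label{model}
Y=g_0(Z)+\varepsilon,\qquad E[\varepsilon|W]=0,
\end{equation}
with an endogenous regressor $Z\in[0,1]$ and instruments $W\in\R^p$. \citet{BLL}, hereafter BLL, estimate $g_0$ by a natural cubic spline $\widehat g_\lambda$ that depends on one penalty $\lambda$ and involves no preliminary regression on $W$. Their main theorem states that, under a source condition of order $\gamma>0$, if $\lambda\to0$ and $n\lambda\to\infty$, then
\begin{equation}\label{old}
\|\widehat g_\lambda^{(k)}-g_0^{(k)}\|_\infty
=O_p\Big(\frac1{\sqrt{n\lambda}}+\lambda^{(\gamma\wedge2)/2}\Big),\qquad k=0,1.
\end{equation}
This bound is the same for the function and for its derivative, and is never better than $n^{-1/3}$.

Optimal rates are known for procedures that estimate a first stage. In $L^2$ they are due to \citet{HH} and \citet{CR}, see also \citet{Meunier} for kernel two-stage least squares. \citet{CC} obtain minimax uniform rates over H\"older balls with sieve two-stage least squares, and \citet{CCK} attain them adaptively. \citet{Babii} and \citet{Lob} give uniform results for two-step Tikhonov estimators, and \citet{TS} study a discrepancy principle for conditional moment models. Less is known about one-step estimators, which also include those of \citet{Zhang} and \citet{GL}. The latter paper again assumes $n\lambda\to\infty$, and the $L^2$ bounds that BLL derive under a link condition in their supplement keep the term $(n\lambda)^{-1/2}$. To our knowledge, \eqref{old} is the best available uniform bound for the one-step spline.

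We improve on it in three ways. First, under the assumptions of BLL alone, we obtain a uniform linear expansion and a bound that contains \eqref{old} and strictly sharpens it. Second, in exactly identified models with degree of ill-posedness $a$, the estimator attains the rate
\begin{equation}\label{rate}
r_{n,k}=\Big(\frac{\log n}{n}\Big)^{\frac{s-k-1/2}{2(s+a)}},
\end{equation}
where $s\ge2$ is the smoothness index attached to $\gamma$. No estimator does better, even if the law of $(Z,W)$ is known. For instance, take $a=1$ and the Laplace weight used by BLL. For $\gamma=1$, their rate $n^{-1/4}$ becomes $(\log n/n)^{11/28}$ for the function and $(\log n/n)^{9/28}$ for its derivative. If we only know that $\int (g_0'')^2$ is bounded, their theorem gives no rate, and we obtain $(\log n/n)^{1/4}$ and $(\log n/n)^{1/12}$. Third, a rule in the spirit of \citet{Lepski} attains \eqref{rate} adaptively, which answers a question in the concluding section of BLL.

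The difficulty is that the optimal penalty may satisfy $n\lambda\to0$. The error in the estimated operator then exceeds $\sqrt\lambda$, and the usual perturbation argument for Tikhonov estimators breaks down. We instead write the first-order conditions as a linear system in the spline and its residual, and invert this system in a pair of weighted norms. Saddle-point formulations of instrumental regression are well known, see \citet{Dikkala}. The idea of interpolated, parameter-dependent norms for saddle-point systems comes from numerical analysis, see \citet{Zulehner}, and our use of interpolation inequalities follows the Hilbert scale tradition of \citet{Natterer}.

Section \ref{sec.est} recalls the estimator. Upper and lower bounds are in Section \ref{sec.asy}, and the data-driven penalty is in Section \ref{sec.choice}. Section \ref{sec.ext} removes the upper limit on smoothness, and Section \ref{sec.conc} concludes. All proofs are in the appendices.

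\section{The estimator}\label{sec.est}

We observe a random sample $(Y_i,Z_i,W_i)$, $i=1,\dots,n$, and write $E_n$ for the sample mean. The norms of $L^2[0,1]$ and $L^2(W)$ are $\|\cdot\|_2$ and $\|\cdot\|_W$. The norm $\|\cdot\|_\infty$ is a supremum over $[0,1]$ or over the support $\mathcal W$ of $W$. We denote by $H^r$ the Sobolev space of order $r$ on $[0,1]$, and put $\G=H^2$.

Let $\omega(w)=\int\cos(t^\top w)\,d\mu(t)$, where $\mu$ is a probability measure on $\R^p$. The estimator of BLL is
\begin{align}
\widehat g_\lambda&=\arg\min_{g\in\G}\ M_n(g)+\lambda\|g''\|_2^2,\label{est}\\
M_n(g)&=\frac1{n^2}\sum_{i,j}(Y_i-g(Z_i))(Y_j-g(Z_j))\,\omega(W_i-W_j).\nonumber
\end{align}
By their Proposition 1, under Assumption \ref{a1} below the minimizer is almost surely unique. It is a natural cubic spline with knots $Z_i$, whose coefficients solve a linear system of size $n+2$. In particular,
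\begin{equation}\label{weights}
\widehat g_\lambda^{(k)}(z)=\sum_{i=1}^n c_{i,k}(z,\lambda)Y_i,\qquad k=0,1,
\end{equation}
with explicit weights that depend on the data only through the $(Z_i,W_i)$. We take $0<\lambda\le1$ throughout.

\section{Asymptotic analysis}\label{sec.asy}

\subsection{A general bound}

Let $Kg=E[g(Z)|W=\cdot\,]$. Our first two assumptions are among those of BLL.

\begin{assumption}\label{a1}
The outcome is square integrable, the density of $Z$ on $[0,1]$ exists and is bounded, and some component of $W$ is continuously distributed. The measure $\mu$ is symmetric and has full support.
\end{assumption}

\begin{assumption}\label{a2}
$K$ is injective on $\G$, and $g_0\in\G$.
\end{assumption}

Let $\F$ be the reproducing kernel Hilbert space of $\omega(w-w')$ on $\mathcal W$, and let $\omega_w=\omega(\cdot-w)$. Thus $q(w)=\langle q,\omega_w\rangle_\F$ and $\|\omega_w\|_\F=1$. Define operators from $\G$ to $\F$ by
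\[
Ag=E[g(Z)\omega_W],\qquad \widehat Ag=E_n[g(Z)\omega_W].
\]
Then $M_n(g)=\|E_n[Y\omega_W]-\widehat Ag\|_\F^2$, and
\begin{equation}\label{dual}
\langle q,Ag\rangle_\F=E[q(W)\,Kg(W)].
\end{equation}
The operator $A$ is compact, because $\|Ag\|_\F\le\|g\|_\infty$. It is also injective. Indeed $\|Ag\|_\F^2=\int|E[Kg(W)e^{\mathbf it^\top W}]|^2d\mu(t)$, so $Ag=0$ forces $Kg=0$ \citep{Bierens}.

Let $\Lin$ be the space of affine functions, and $P_0$ the orthogonal projection of $\F$ onto $A\Lin$. We give $\G$ the Hilbert norm
\[
\|g\|_\G^2=\|P_0Ag\|_\F^2+\|g''\|_2^2,
\]
which is equivalent to the $H^2$ norm. If $\Pi$ is the orthogonal projection onto $\Lin^\perp=\{g:P_0Ag=0\}$, then $\|\Pi g\|_\G=\|g''\|_2$. The operator $A$ is an isometry on $\Lin$ and maps $\Lin^\perp$ into $(A\Lin)^\perp$. With $h(z)=g(z)-g(0)-g'(0)z$, we have $\|(I-P_0)Ag\|_\F\le\|h\|_\infty\le\|g''\|_2$, so $\|A\|\le1$.

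Let $(\sigma_j,\varphi_j,\psi_j)_{j\ge1}$ be the singular system of the restriction of $A$ to $\Lin^\perp$, with $\sigma_j$ nonincreasing. The isometry $g\mapsto h$ carries this restriction to the operator $\mathrm T$ of BLL. The next assumption is therefore their source condition, except that we allow $\gamma=0$.

\begin{assumption}\label{a3}
For some $\gamma\ge0$ and $R>0$, $g_0$ belongs to
\[
\G(\gamma,R)=\Big\{g\in\G:\ \sum_j\sigma_j^{-2\gamma}\langle g,\varphi_j\rangle_\G^2\le R^2\Big\}.
\]
\end{assumption}

These classes decrease with $\gamma$, and $\G(0,R)=\{g:\|g''\|_2\le R\}$.

Let $\ell_{z,k}\in\G$ represent the functional $g\mapsto g^{(k)}(z)$. By Sobolev's inequality, $\|\ell_{z,k}-\ell_{z',k}\|_\G\le C|z-z'|^{1/2}$ for $k=0,1$. Define
\[
g_\lambda=(A^*A+\lambda\Pi)^{-1}A^*Ag_0,\qquad
q_{z,k}=A(A^*A+\lambda\Pi)^{-1}\ell_{z,k},
\]
and, for $\theta\ge0$,
\[
\kappa_k(\theta)=\sup_{z}\|(I+A^*A/\lambda)^{-\theta/2}\ell_{z,k}\|_\G,\qquad
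\zeta(\theta)=\sup_{w\in\mathcal W}\|(I+AA^*/\lambda)^{-\theta/2}\omega_w\|_\F .
\]
Equivalently, $\kappa_k(\theta)$ is the best constant in $\|g^{(k)}\|_\infty\le\kappa_k(\theta)\|(I+A^*A/\lambda)^{\theta/2}g\|_\G$, and $\zeta(\theta)$ plays the same role for $\|q\|_\infty$.

\begin{theorem}\label{th1}
Let Assumptions \ref{a1} and \ref{a2} hold. Fix $\theta\in[0,1]$, put $\eta=\zeta(1-\theta)/\sqrt{n\lambda}$, and suppose that $\kappa_0(\theta)\eta\to0$. Then, for $k=0,1$,
\[
\sup_z\big|\widehat g_\lambda^{(k)}(z)-g_\lambda^{(k)}(z)-E_n[\varepsilon\, q_{z,k}(W)]\big|
=O_p\big(\kappa_k(\theta)\kappa_0(\theta)\,\eta(1+\eta)\big).
\]
If in addition Assumption \ref{a3} holds with $\gamma\le2$, then
\[
\|\widehat g_\lambda^{(k)}-g_0^{(k)}\|_\infty
=O_p\Big(\frac{\kappa_k(\theta)\,\zeta(1-\theta)}{\sqrt{n\lambda}}+\kappa_k(2-\gamma)\,\lambda^{\gamma/2}\Big).
\]
\end{theorem}

Since $\zeta\le1$ and $\kappa_k$ is bounded, this contains \eqref{old}. Moreover, $\kappa_k(\theta)\to0$ as $\lambda\to0$ for every $\theta>0$, because the contractions $(I+A^*A/\lambda)^{-\theta/2}$ tend strongly to zero and the $\ell_{z,k}$ form a compact set. Taking $\theta=1$, the first term of \eqref{old} improves to $o_p((n\lambda)^{-1/2})$, and the second to $o_p(\lambda^{\gamma/2})$ when $\gamma<2$. Uniform consistency holds as soon as $\lambda\to0$ and $\liminf n\lambda>0$.

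\subsection{Mildly ill-posed models}

The gain becomes polynomial under link conditions. We state them as interpolation inequalities, so that no basis has to be specified.

\begin{assumption}\label{a4}
There are $a>0$, $m>1/2$ and $C<\infty$ such that, with $d=a+m+2$, for all $g\in\G$ and $q\in\F$:
\begin{itemize}
\item[(a)] $\|g\|_2\le C\|Ag\|_\F^{2/d}\|g\|_\G^{1-2/d}$;
\item[(b)] $\|q\|_W\le C\|A^*q\|_\G^{m/d}\|q\|_\F^{1-m/d}$;
\item[(c)] $\|q\|_\infty\le C\|q\|_W^{1-1/(2m)}\|q\|_\F^{1/(2m)}$;
\item[(d)] the $j$th singular value of $K:L^2[0,1]\to L^2(W)$ is at most $Cj^{-a}$.
\end{itemize}
\end{assumption}

Here $a$ is the degree of ill-posedness of the model, while $m$ measures the extra smoothing due to the weight $\omega$. Part (a) is a one-sided link condition. Part (b) is its analog for the adjoint. It implies that $E[q(W)|Z]\ne0$ for every nonzero $q\in\F$, and in this sense the model is exactly identified. Part (c) is familiar from kernel regression, see \citet{MN}. The following proposition gives two sets of primitive conditions. We write $|g|_t^2=\sum_{j\ge0}(1+j)^{2t}g_j^2$, where the $g_j$ are the coefficients of $g$ in the cosine basis of $L^2[0,1]$.

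\begin{proposition}\label{prop}
Let $W\in[0,1]$ have a density bounded away from zero and infinity, and let $Z$ have a bounded density. Let $\mu$ have a symmetric density of exact order $(1+t^2)^{-m}$, for an integer $m\ge1$. Suppose that $K:L^2[0,1]\to L^2(W)$ is injective with dense range. Then Assumption \ref{a4} holds in each of the following cases.
\begin{itemize}
\item[(i)] $a$ is a positive integer. The density of $Z$ given $W=w$ equals $f_-(z,w)$ for $z<w$ and $f_+(z,w)$ for $z>w$, with $f_\pm\in C^\infty([0,1]^2)$. On the diagonal, $\partial_w^j(f_--f_+)$ vanishes identically for $j<a-1$ and vanishes nowhere for $j=a-1$.
\item[(ii)] $\|Kg\|_W\asymp|g|_{-a}$ on $L^2[0,1]$, and $\|Ag\|_\F\asymp|g|_{-a-m}$ on $\G$.
\end{itemize}
\end{proposition}

The Laplace weight corresponds to a Cauchy measure $\mu$, hence to $m=1$. Case (i) imposes no relation between the weight and the law of the data. An example is $Z=W+V$ modulo one, with $V$ an independent gamma variable of integer shape $a$. There $K$ and its adjoint are injective because the characteristic function of $V$ has no zero. Case (ii) combines, in the cosine scale, the link condition of \citet{CR} with a link condition of the kind used in the supplement of BLL.

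\begin{assumption}\label{a5}
For some $B\ge4$, $E[\varepsilon^2|W]\ge1/B$ and $E[\varepsilon^4|W]\le B$.
\end{assumption}

Fix $\mu$, $B$ and the law of $(Z,W)$. Let $\mathcal P(\gamma,R)$ be the set of laws of $(Y,Z,W)$ that have this marginal and satisfy \eqref{model} and Assumptions \ref{a3} and \ref{a5}. Put
\[
s=2+\gamma d,\qquad J=\lambda^{-1/(2d)},\qquad v_k(\lambda)=\frac{J^{a+k+1/2}}{\sqrt n}.
\]
One may think of $s$ as a number of square integrable derivatives, and of $J$ as the effective dimension of the spline.

\begin{theorem}\label{th2}
Let Assumptions \ref{a1}--\ref{a3} hold with $s<2d+1/2$, and let $k\in\{0,1\}$.
\begin{itemize}
\item[(a)] Under Assumption \ref{a4}(a), if $\lambda\asymp n^{-1/(1+\gamma)}$, then
\[
\|\widehat g_\lambda^{(k)}-g_0^{(k)}\|_\infty=O_p\Big(n^{-\frac{\gamma+(3/2-k)/d}{2(1+\gamma)}}\Big).
\]
\item[(b)] Under Assumptions \ref{a4} and \ref{a5}, if $\lambda\to0$ and $v_1(\lambda)\sqrt{\log n}\to0$, then
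\[
\|\widehat g_\lambda^{(k)}-g_0^{(k)}\|_\infty=O_p\big(v_k(\lambda)\sqrt{\log n}+J^{k+1/2-s}\big)
\]
uniformly over $\mathcal P(\gamma,R)$. For $\lambda\asymp(\log n/n)^{d/(s+a)}$, this is $O_p(r_{n,k})$.
\end{itemize}
\end{theorem}

Part (a) allows for any number of instruments and for overidentification. It already gains a power of $n$ over the best rate $n^{-\gamma/(2(1+\gamma))}$ in \eqref{old}. In terms of $s$, part (b) replaces the exponent
\[
\frac{s-2}{2(s+a+m)}\qquad\text{by}\qquad\frac{s-k-1/2}{2(s+a)}.
\]
The smoothing due to $\omega$ therefore changes the optimal penalty but, for given $s$, not the rate. If $s\ge2d+1/2$, the theorem applies with any smaller value of $s$. Both exponents exceed $1/3$ for $s$ near $2d+1/2$, so the gain is polynomial for every $\gamma$.

\subsection{Lower bounds}

\begin{theorem}\label{th3}
Fix any $\mu$ and any law of $(Z,W)$ for which Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold. Let $\gamma\ge0$, $R>0$ and $k\in\{0,1\}$.
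\begin{itemize}
\item[(a)] There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\check g}\ \sup_{P\in\mathcal P(\gamma,R)}P\big(\|\check g-g_0^{(k)}\|_\infty\ge c\,r_{n,k}\big)\ge\frac12,
\]
where the infimum is over all estimators of $g_0^{(k)}$.
\item[(b)] If $s<m+2$, $\lambda\to0$ and $\liminf n\lambda>0$, there is $c>0$ such that
\[
\sup_{P\in\mathcal P(\gamma,R)}P\Big(\|\widehat g_\lambda^{(k)}-g_0^{(k)}\|_\infty\ge c\,n^{-\frac{s-k-1/2}{2d}}\Big)\to1 .
\]
\end{itemize}
\end{theorem}

By part (a), the rate of Theorem \ref{th2}(b) is minimax for each single law of $(Z,W)$, and not only for a least favorable one. It equals the rate of \citet{CC} for H\"older smoothness $s-1/2$, in line with the Sobolev embedding. In part (b) we have $d>s+a$, so the displayed rate is polynomially slower than $r_{n,k}$. Hence the condition $n\lambda\to\infty$ rules out optimality over $\{g:\|g''\|_2\le R\}$, whatever the value of $m$.

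\section{Choice of regularization parameter}\label{sec.choice}

The optimal penalty depends on $s$ and $a$, which are unknown. With the weights in \eqref{weights}, define the largest heteroskedasticity-robust standard error
\[
\hse_k(\lambda)=\sup_z\Big(\sum_{i=1}^nc_{i,k}(z,\lambda)^2\,(Y_i-\widehat g_\lambda(Z_i))^2\Big)^{1/2}.
\]
Let $\lambda_j=2^{-j}/\log n$ for $j\ge0$. Let $\widehat\jmath$ be the first index such that $\hse_1(\lambda_j)>1/\log n$ or $j=n$, and put $\widehat\Lambda=\{\lambda_0,\dots,\lambda_{\widehat\jmath}\}$. We select the largest $\lambda\in\widehat\Lambda$ such that
\begin{equation}\label{lepski}
\|\widehat g_\lambda^{(k)}-\widehat g_{\lambda'}^{(k)}\|_\infty\le4\sqrt{\log n}\,\big(\hse_k(\lambda)+\hse_k(\lambda')\big)
\end{equation}
for $k=0,1$ and all $\lambda'\in\widehat\Lambda$ with $\lambda'\le\lambda$. Call it $\widehat\lambda$.

\begin{theorem}\label{th4}
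Under Assumptions \ref{a1}--\ref{a5} with $s<2d+1/2$,
\[
\|\widehat g_{\widehat\lambda}-g_0\|_\infty=O_p(r_{n,0})\quad\text{and}\quad
\|\widehat g_{\widehat\lambda}'-g_0'\|_\infty=O_p(r_{n,1}),
\]
uniformly over $\mathcal P(\gamma,R)$.
\end{theorem}

The rule uses none of $\gamma$, $R$, $a$ and $B$, and adaptation costs no extra logarithm. As in \citet{CCK}, the range of the search is itself determined from the data. Here the search stops roughly where the derivative ceases to be consistently estimated.

\section{Extension to smoother functions}\label{sec.ext}

The restriction $s<2d+1/2$ reflects the saturation of Tikhonov regularization. It can be lifted by extrapolation, a classical remedy, see \citet{HPR}. For a fixed integer $L\ge1$, let $b_l=(-1)^{l-1}\binom Ll$ and
\[
\widetilde g_\lambda=\sum_{l=1}^Lb_l\,\widehat g_{l\lambda},\qquad
\widetilde{\se}_k(\lambda)=\sum_{l=1}^L|b_l|\,\hse_k(l\lambda).
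\]
This is again a natural cubic spline with one regularization parameter.

\begin{theorem}\label{th5}
With $\widetilde g$ and $\widetilde{\se}$ in place of $\widehat g$ and $\hse$, Theorems \ref{th2}(b) and \ref{th4} hold for all $s<2Ld+1/2$.
\end{theorem}

Since Theorem \ref{th3}(a) holds for every $\gamma\ge0$, $r_{n,k}$ is the minimax rate on every source class.

\section{Concluding remarks}\label{sec.conc}

Under Assumption \ref{a4}, dispensing with the first stage costs nothing in uniform rates, even when the penalty is chosen from the data. We do not claim optimality outside this assumption. Overidentified models are covered by Theorems \ref{th1} and \ref{th2}(a) only, and severely ill-posed models or Gaussian weights by Theorem \ref{th1} only. Whether the cross-validation method of BLL attains \eqref{rate} remains open. The expansion in Theorem \ref{th1} is a natural starting point for uniform confidence bands.

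\appendix
\section{Proofs of the theorems}

We write $\tau=\sqrt\lambda$, so that $\tau=J^{-d}$. The constants in $\lesssim$ and $\asymp$ do not depend on $n$, on $\lambda$, or on the element of $\mathcal P(\gamma,R)$. Lemmas \ref{l1}--\ref{l3} are stated and proved in Appendix \ref{app.lem}.

\medskip\noindent\textbf{Proof of Theorem \ref{th1}.}
Step 1 inverts a population system, Step 2 treats its sample version as a perturbation, Step 3 derives the expansion, and Step 4 bounds the bias. We abbreviate $\kappa_k=\kappa_k(\theta)$ and $\zeta=\zeta(1-\theta)$.

\smallskip\noindent\textbf{Step 1.} On $\F\times\G$, define the self-adjoint operators
\[
\sS=\begin{pmatrix}\tau I&A\\A^*&-\tau\Pi\end{pmatrix},\qquad
\sD=\begin{pmatrix}U&0\\0&V\end{pmatrix},
\]
where $U=(I+AA^*/\lambda)^{(1-\theta)/2}$ and $V=(I+A^*A/\lambda)^{\theta/2}$. We claim that $\sS$ is invertible and that
\begin{equation}\label{stab}
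\sC=\tau\,\sD\sS^{-1}\sD\quad\text{satisfies}\quad\|\sC\|\le3 .
\end{equation}
Both operators are block diagonal in the singular vectors of $A$. On the plane spanned by $(\psi_j,0)$ and $(0,\varphi_j)$, put $x=\sigma_j/\tau$ and $t=(1+x^2)^{1/2}$. Then $\sD=\operatorname{diag}(t^{1-\theta},t^\theta)$ and
\[
\sS=\tau\begin{pmatrix}1&x\\x&-1\end{pmatrix},\qquad
\sC=\begin{pmatrix}t^{-2\theta}&x/t\\x/t&-t^{2\theta-2}\end{pmatrix}.
\]
On each of the two planes that come from $\Lin$, put $x=1/\tau\ge1$ and define $t$ as before. Then
\[
\sS=\tau\begin{pmatrix}1&x\\x&0\end{pmatrix},\qquad
\sC=\begin{pmatrix}0&t/x\\t/x&-t^{2\theta}/x^2\end{pmatrix}.
\]
The Frobenius norms of these two kinds of blocks of $\sC$ are at most $2$ and $\sqrt8$. On the remaining subspace $\ker A^*\times\{0\}$, $\sC$ is the identity. This proves \eqref{stab}.

The first component of $\sS^{-1}(0,\ell_{z,k})$ is $q_{z,k}$. Hence
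\begin{equation}\label{qb}
\|Uq_{z,k}\|_\F\le3\kappa_k/\tau,\qquad \|U(q_{z,k}-q_{z',k})\|_\F\lesssim|z-z'|^{1/2}/\tau .
\end{equation}
Next, let $\rho_\lambda=A(g_0-g_\lambda)/\tau$ and $y=(\rho_\lambda,g_\lambda-g_0)$. Then $\sS y=(0,\tau\Pi g_0)$. So $y$ has coordinates $(x,-1)t^{-2}\langle g_0,\varphi_j\rangle_\G$ on the $j$th plane of the first kind, and no other component. As $\sD\le t$ on that plane,
\begin{equation}\label{yb}
\|\sD y\|\le\|g_0''\|_2 .
\end{equation}

\smallskip\noindent\textbf{Step 2.} Let $\widehat\sS$ be $\sS$ with $\widehat A$ in place of $A$. Put $\Gamma=\tau^{-1}\sD^{-1}(\widehat\sS-\sS)\sD^{-1}$, $\xi=E_n[\varepsilon\omega_W]$, and
\[
\Delta=\|\Gamma\|=\tau^{-1}\|U^{-1}(\widehat A-A)V^{-1}\|,\qquad \Xi=\tau^{-1}\|U^{-1}\xi\|_\F .
\]
The operator $U^{-1}\widehat AV^{-1}$ is the average of the independent rank-one operators $U^{-1}\omega_{W_i}\otimes V^{-1}\ell_{Z_i,0}$, whose Hilbert--Schmidt norms are at most $\zeta\kappa_0$. Computing variances in Hilbert space gives
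\begin{equation}\label{mom}
E\Delta^2\le\kappa_0^2\eta^2,\qquad E\,\Xi^2\le\eta^2E\varepsilon^2 .
\end{equation}
In particular, the event $\{\Delta\le1/6\}$ has probability tending to one. We have $\widehat\sS=\tau\sD(\sC^{-1}+\Gamma)\sD$. On this event $\widehat\sS$ is therefore invertible, and $\widehat\sC=\tau\sD\widehat\sS^{-1}\sD=(I+\sC\Gamma)^{-1}\sC$ satisfies
\begin{equation}\label{pert}
\|\widehat\sC\|\le6,\qquad\|\widehat\sC-\sC\|=\|\widehat\sC\Gamma\sC\|\le18\Delta .
\end{equation}

\smallskip\noindent\textbf{Step 3.} Let $\widehat\rho=(E_n[Y\omega_W]-\widehat A\widehat g_\lambda)/\tau$. The first-order condition of \eqref{est} is $\widehat A^*\widehat\rho=\tau\Pi\widehat g_\lambda$. Thus $\widehat\sS(\widehat\rho,\widehat g_\lambda)=(E_n[Y\omega_W],0)$, or equivalently $\widehat\sS(\widehat\rho,\widehat g_\lambda-g_0)=(\xi,\tau\Pi g_0)$. Subtracting $\widehat\sS y$ yields
\[
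\widehat\sS(\widehat\rho-\rho_\lambda,\ \widehat g_\lambda-g_\lambda)=(\xi,0)-(\widehat\sS-\sS)y .
\]
Consequently, on $\{\Delta\le1/6\}$,
\[
\widehat g_\lambda^{(k)}(z)-g_\lambda^{(k)}(z)
=\Big\langle(0,V^{-1}\ell_{z,k}),\ \widehat\sC\big[(\tau^{-1}U^{-1}\xi,0)-\Gamma\sD y\big]\Big\rangle .
\]
If we drop $\Gamma\sD y$ and replace $\widehat\sC$ by $\sC$, the right-hand side becomes $\langle q_{z,k},\xi\rangle_\F=E_n[\varepsilon q_{z,k}(W)]$. By \eqref{yb} and \eqref{pert},
\begin{equation}\label{rem}
\sup_z\big|\widehat g_\lambda^{(k)}(z)-g_\lambda^{(k)}(z)-E_n[\varepsilon q_{z,k}(W)]\big|
\le\kappa_k\Delta\,(6\|g_0''\|_2+18\,\Xi).
\end{equation}
With \eqref{mom}, this proves the first claim.

For later use, let $\widehat q_{z,k}$ be the first component of $\widehat\sS^{-1}(0,\ell_{z,k})$. Then $\widehat g_\lambda^{(k)}(z)=E_n[Y\widehat q_{z,k}(W)]$ whatever the values of the $Y_i$. So, on $\{\Delta\le1/6\}$,
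\begin{equation}\label{qhat}
c_{i,k}(z,\lambda)=\widehat q_{z,k}(W_i)/n,\qquad
\|\widehat q_{z,k}-q_{z,k}\|_\infty\le18\,\zeta\kappa_k\Delta/\tau .
\end{equation}

\smallskip\noindent\textbf{Step 4.} By \eqref{qb}, the linear term is at most $3\kappa_k\Xi=O_p(\kappa_k\eta)$. The remainder is also $O_p(\kappa_k\eta)$, as $\kappa_0(1+\eta)$ is bounded. Finally,
\begin{equation}\label{res}
g_0-g_\lambda=(I+A^*A/\lambda)^{-1}\Pi g_0,
\end{equation}
so that
\begin{equation}\label{bias0}
\|g_\lambda^{(k)}-g_0^{(k)}\|_\infty\le\kappa_k(2-\gamma)\,\|(I+A^*A/\lambda)^{-\gamma/2}\Pi g_0\|_\G\le R\,\kappa_k(2-\gamma)\lambda^{\gamma/2}.
\end{equation}
This proves the second claim.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th2}.}
The condition $s<2d+1/2$ means that $2-\gamma>3/(2d)$. Since $\lambda^{\gamma/2}=J^{2-s}$, \eqref{bias0} and Lemma \ref{l1} give a constant $C_2$ such that
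\begin{equation}\label{bias}
\|g_\lambda^{(k)}-g_0^{(k)}\|_\infty\le C_2J^{k+1/2-s},\qquad k=0,1.
\end{equation}
For (a), apply Theorem \ref{th1} with $\theta=1$. We have $\eta\lesssim\lambda^{\gamma/2}$ and $\kappa_k(1)\lesssim J^{k-3/2}$. Hence $\kappa_0(1)\eta\to0$, and the error is $O_p(J^{k-3/2}\lambda^{\gamma/2})$, which is the stated rate.

For (b), combine \eqref{bias} with Lemma \ref{l3} for a grid of one point. If $\lambda\asymp(\log n/n)^{d/(s+a)}$, then $v_k\sqrt{\log n}\asymp J^{k+1/2-s}\asymp r_{n,k}$. As $r_{n,1}\to0$, this choice is admissible.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th3}.}
(a) We use the reduced-form submodel of \citet{CR}. Let $N=\lceil(n/\log n)^{1/(2(s+a))}\rceil$, take $u_1,\dots,u_M$ from Lemma \ref{l2}, and put $g_i=\delta N^{2-s}u_i$. For $j\le4N$ we have $\sigma_j^{-\gamma}\lesssim N^{s-2}$, so $g_i\in\G(\gamma,R)$ for a small constant $\delta>0$.

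Let $P_i$ be the law under which $Y=Kg_i(W)+e$, with $e$ standard normal and independent of $(Z,W)$. Then \eqref{model} holds with structural function $g_i$ and $\varepsilon=e+Kg_i(W)-g_i(Z)$. Since $\max_i\|g_i\|_\infty\to0$, for large $n$ we have $E[\varepsilon^2|W]\ge1$ and $E[\varepsilon^4|W]\le4$. Thus $P_i\in\mathcal P(\gamma,R)$.

The Kullback--Leibler divergence of the sample law under $P_i$ from the sample law under $Y=e$ is
\[
\tfrac n2\|Kg_i\|_W^2\lesssim\delta^2nN^{-2(s+a)}\le\delta^2\log n .
\]
As $\log M\gtrsim\log n$, this is at most $\frac14\log M$ for small $\delta$. By Fano's inequality, any rule that selects an index errs, under some $P_i$, with probability at least $3/4-\log2/\log M$. The functions $g_i^{(k)}$ are at mutual uniform distance $\gtrsim N^{k+1/2-s}\asymp r_{n,k}$. Selecting the one closest to $\check g$ proves the claim.

(b) Let $N=\lceil J\rceil$, $g_0=\delta N^{2-s}(I+A^*A/\lambda)u_1$ and $Y=g_0(Z)+e$. By Lemma \ref{l2}, $\sigma_j^2\lesssim\lambda$ for $j>N$. So this law is in $\mathcal P(\gamma,R)$ for small $\delta$. By \eqref{res}, $g_0-g_\lambda=\delta N^{2-s}u_1$, whence $\|g_\lambda^{(k)}-g_0^{(k)}\|_\infty\gtrsim J^{k+1/2-s}$.

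Now $J\lesssim n^{1/(2d)}$ and $s+a<d$, so $J^{s+a}\sqrt{\log n/n}\to0$. Lemma \ref{l3} therefore applies. With probability tending to one, it bounds $\|\widehat g_\lambda^{(k)}-g_\lambda^{(k)}\|_\infty$ by $3C_1v_k\sqrt{\log n}=o(J^{k+1/2-s})$. The claim follows from $J\lesssim n^{1/(2d)}$.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th4}.}
Let $\Lambda_n=\{\lambda_j:v_1(\lambda_j)\le(\log n)^{-3/4}\}$. We take $n$ large and work on the event of Lemma \ref{l3} for this grid. At the smallest point of $\Lambda_n$ we have $\hse_1\gtrsim(\log n)^{-3/4}$, so $\hse_1>1/\log n$ there. Hence $\widehat\Lambda\subset\Lambda_n$.

Let $\lambda^\circ$ be the largest $\lambda_j$ such that $C_2J^{-s}\le c_1J^a\sqrt{\log n/n}$. Then $v_k(\lambda^\circ)\sqrt{\log n}\asymp r_{n,k}$. In particular $v_1(\lambda^\circ)$ is polynomially small. So $\lambda^\circ\in\Lambda_n$, and $\hse_1(\lambda_j)\le C_1v_1(\lambda^\circ)\le1/\log n$ for all $\lambda_j\ge\lambda^\circ$. Hence $\lambda^\circ\in\widehat\Lambda$.

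For $\lambda\in\widehat\Lambda$ with $\lambda\le\lambda^\circ$, the bias \eqref{bias} is at most $c_1v_k(\lambda)\sqrt{\log n}$. Therefore
\[
\|\widehat g_\lambda^{(k)}-g_0^{(k)}\|_\infty\le4\sqrt{\log n}\;\hse_k(\lambda).
\]
It follows that $\lambda^\circ$ satisfies \eqref{lepski}, so $\widehat\lambda\ge\lambda^\circ$. Applying \eqref{lepski} to the pair $(\widehat\lambda,\lambda^\circ)$ gives
\[
\|\widehat g_{\widehat\lambda}^{(k)}-g_0^{(k)}\|_\infty
\le4\sqrt{\log n}\,\big(\hse_k(\widehat\lambda)+2\,\hse_k(\lambda^\circ)\big)
\le12\,C_1v_k(\lambda^\circ)\sqrt{\log n},
\]
which is of order $r_{n,k}$.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th5}.}
We have $\sum_lb_l=1$ and, by partial fractions, for $x\ge0$,
\[
\sum_{l=1}^L\frac{b_l\,l\lambda}{x+l\lambda}=\prod_{l=1}^L\frac{l\lambda}{x+l\lambda}\le L!\,(1+x/\lambda)^{-L}.
\]
By \eqref{res} and the argument for \eqref{bias0}, the $k$th derivative of $g_0-\sum_lb_lg_{l\lambda}$ is bounded by $L!\,R\,\kappa_k(2L-\gamma)\lambda^{\gamma/2}$. Since $2L-\gamma>3/(2d)$, Lemma \ref{l1} gives \eqref{bias} for $\sum_lb_lg_{l\lambda}$. Apply Lemma \ref{l3} to each of the grids $l\Lambda_n$. By the triangle inequality, its conclusion holds for $\widetilde g_\lambda$, $\sum_lb_lg_{l\lambda}$ and $\widetilde{\se}_k$, with other constants $c_1$ and $C_1$. The proofs of Theorems \ref{th2}(b) and \ref{th4} use only these two facts.\hfill$\square$

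\section{Auxiliary lemmas}\label{app.lem}

Assumptions \ref{a1} and \ref{a2} are maintained in this appendix.

\begin{lemma}\label{l1}
Under Assumption \ref{a4}(a), $\kappa_k(\theta)\lesssim J^{k-3/2}$ for $\theta>3/(2d)$ and $k=0,1$. Under Assumption \ref{a4}(b) and (c), for $\theta>m/d$,
\[
\|q\|_W\lesssim J^{-m}\|(I+AA^*/\lambda)^{\theta/2}q\|_\F,\qquad \zeta(\theta)\lesssim J^{1/2-m}.
\]
\end{lemma}

\begin{proof}
Let $T$ be $A$ or $A^*$. Suppose that a seminorm satisfies $|x|\lesssim\|Tx\|^\alpha\|x\|^{1-\alpha}$, with $0<\alpha<\theta$. Split $x=\sum_{i\ge0}x_i$ into its finitely many spectral components for $(T^*T)^{1/2}$, on $[0,\tau]$ and on $(2^{i-1}\tau,2^i\tau]$ for $i\ge1$. Then $|x_i|\lesssim(2^i\tau)^\alpha\|x_i\|$ and $\|x_i\|\lesssim2^{-i\theta}\|(I+T^*T/\lambda)^{\theta/2}x\|$. Summing over $i$,
\[
|x|\lesssim\tau^\alpha\|(I+T^*T/\lambda)^{\theta/2}x\| .
\]
The Gagliardo--Nirenberg inequality $\|g^{(k)}\|_\infty\lesssim\|g\|_2^{(3-2k)/4}\|g\|_{H^2}^{(1+2k)/4}$ and Assumption \ref{a4}(a) allow $\alpha=(3/2-k)/d$ for $\|g^{(k)}\|_\infty$. Assumption \ref{a4}(b) allows $\alpha=m/d$ for $\|q\|_W$. Together with (c), it allows $\alpha=(m-1/2)/d$ for $\|q\|_\infty$.
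\end{proof}

\begin{lemma}\label{l2}
Under Assumption \ref{a4}, $\sigma_j\asymp j^{-d}$. Moreover, for $k\in\{0,1\}$ and every $N\ge2$, there are $M\gtrsim N$ functions $u_1,\dots,u_M$ in the span of $\{\varphi_j:N<j\le4N\}$ such that, for $i\ne l$,
\begin{gather*}
\|u_i\|_\G\le1,\qquad\|u_i\|_\infty\lesssim N^{-3/2},\qquad\|Ku_i\|_W\lesssim N^{-a-2},\\
\|u_i^{(k)}\|_\infty\gtrsim N^{k-3/2},\qquad\|u_i^{(k)}-u_l^{(k)}\|_\infty\gtrsim N^{k-3/2}.
\end{gather*}
\end{lemma}

\begin{proof}
\textbf{Step 1.} The span of $\cos(\pi iz)$, $0\le i\le j+1$, contains a nonzero $g$ orthogonal in $\G$ to $\Lin$ and to $\varphi_1,\dots,\varphi_{j-1}$. For this $g$, Assumption \ref{a4}(a) gives $\|g\|_\G\lesssim j^2\|g\|_2\lesssim j^2\sigma_j^{2/d}\|g\|_\G$. So $\sigma_j\gtrsim j^{-d}$.

Let $S:\F\to L^2(W)$ be the inclusion, which is Hilbert--Schmidt. Denote its singular values by $\nu_j$, and its singular functions, normalized in $L^2(W)$, by $e_j$. On the span of $e_1,\dots,e_j$, Assumption \ref{a4}(c) gives $\|q\|_\infty\lesssim\nu_j^{-1/(2m)}\|q\|_W$. Hence $\sum_{i\le j}e_i(w)^2\lesssim\nu_j^{-1/m}$ for all $w$, and integrating gives $\nu_j\lesssim j^{-m}$. By \eqref{dual}, $A=S^*K\iota$, where the inclusion $\iota:\G\to L^2[0,1]$ has singular values $O(j^{-2})$. The $(3j-2)$th singular value of a product of three operators is at most the product of their $j$th singular values. With Assumption \ref{a4}(d), this gives $\sigma_j\lesssim j^{-d}$.

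\textbf{Step 2.} Any $g$ in the span of $\{\varphi_j:N<j\le4N\}$ equals $A^*q$ for some $q$ with $\|q\|_\F\lesssim N^d\|g\|_\G$. By Assumption \ref{a4}(b), $\|q\|_W\lesssim N^{a+2}\|g\|_\G$. By \eqref{dual}, $\|g\|_\G^2\le\|q\|_W\|Kg\|_W$. Hence $\|g\|_\G\lesssim N^{a+2}\|Kg\|_W$.

This span has dimension $3N$. It therefore contains a subspace $\mathcal V$ of dimension $N$ whose elements vanish at $1/N,2/N,\dots,1$ and are orthogonal in $L^2[0,1]$ to the first $N$ right singular functions of $K$. For $g\in\mathcal V$, Rolle's theorem gives a zero of $g'$ between consecutive zeros of $g$. By Assumption \ref{a4}(d) and Poincar\'e's inequality on intervals of length at most $2/N$,
\begin{equation}\label{chain}
\|g\|_\G\lesssim N^{a+2}\|Kg\|_W\lesssim N^2\|g\|_2\lesssim N\|g'\|_2\lesssim\|g\|_\G .
\end{equation}
All these norms are thus equivalent on $\mathcal V$. Integrating from the nearest zero also gives, for $r=0,1$,
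\begin{equation}\label{nik}
\|g^{(r)}\|_\infty\lesssim N^{-1/2}\|g^{(r+1)}\|_2\lesssim N^{1/2}\|g^{(r)}\|_2 .
\end{equation}

\textbf{Step 3.} By \eqref{chain}, the space $\{g^{(k)}:g\in\mathcal V\}$ has dimension $N$. Let $f_1,\dots,f_N$ be an $L^2$-orthonormal basis of it, and let $F=\sum_if_i^2$. Then $\int F=N$, and $F\lesssim N$ by \eqref{nik}. So the set $\mathcal Z=\{F\ge N/2\}$ has Lebesgue measure bounded away from zero.

For $z\in\mathcal Z$, put $\phi_z=F(z)^{-1/2}\sum_if_i(z)f_i$. Then $\|\phi_z\|_2=1$ and $\phi_z(z)\ge\sqrt{N/2}$, and the set $\{|\phi_z|\ge\sqrt{N/8}\}$ has measure at most $8/N$. We can therefore pick $M\gtrsim N$ points $z_i\in\mathcal Z$ in turn so that $|\phi_{z_i}(z_l)|<\sqrt{N/8}$ whenever $i<l$. Evaluating at $z_l$ shows that $\|\phi_{z_i}-\phi_{z_l}\|_\infty\ge\sqrt{N/8}$. Define $u_i\in\mathcal V$ by $u_i^{(k)}=cN^{k-2}\phi_{z_i}$, for a small constant $c>0$. All the stated bounds now follow from \eqref{chain} and \eqref{nik}.
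\end{proof}

\begin{lemma}\label{l3}
Let Assumption \ref{a4} hold. Let $\Lambda_n$ be a nonrandom finite geometric progression with ratio $1/2$, possibly a single point, such that $\max_{\Lambda_n}\lambda\to0$ and $\max_{\Lambda_n}v_1(\lambda)\sqrt{\log n}\to0$. There are constants $0<c_1<C_1$ such that, with probability tending to one uniformly over $\mathcal P(0,R)$, for all $\lambda\in\Lambda_n$ and $k=0,1$,
\[
c_1v_k(\lambda)\le\hse_k(\lambda)\le C_1v_k(\lambda),\qquad
\|\widehat g_\lambda^{(k)}-g_\lambda^{(k)}\|_\infty\le3\sqrt{\log n}\;\hse_k(\lambda).
\]
\end{lemma}

\begin{proof}
For large $n$, $1\le J\le n^{1/(2a+3)}$ on $\Lambda_n$, so the grid has $O(\log n)$ points. Call a family $X_\lambda\ge0$ \emph{negligible} if $\max_{\Lambda_n}X_\lambda\to0$ in probability, uniformly over $\mathcal P(0,R)$. A sufficient condition is $EX_\lambda\lesssim J^{-1}+v_1$, since the sum of these bounds over the grid consists of two geometric series and tends to zero.

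\textbf{Step 1.} We use the notation of the proof of Theorem \ref{th1}, with $\theta=2/d$. Then $\theta>3/(2d)$ and $1-\theta>m/d$. Lemma \ref{l1}, \eqref{qb} and \eqref{mom} give
\begin{gather}
\|q_{z,k}\|_W\lesssim\sqrt n\,v_k,\qquad
\|q_{z,k}\|_\infty\le\zeta\|Uq_{z,k}\|_\F\le3\zeta\kappa_k/\tau\lesssim\sqrt{nJ}\,v_k,\label{env}\\
E\Delta^2\lesssim v_1^2/J,\qquad E\,\Xi^2\lesssim J^2v_1^2.\nonumber
\end{gather}
So $J^{1/2}\Delta$ and $\Xi/J$ are negligible, and we may assume that $\Delta\le1/6$ on the whole grid. As $v_k=J^{k-1}v_1$, the Cauchy--Schwarz inequality gives
\[
E[\kappa_k\Delta(R+\Xi)]\lesssim v_k(J^{-1}+v_1).
\]
The remainder \eqref{rem}, divided by $v_k$, is therefore negligible.

\textbf{Step 2.} Let $\se_k^2=\sup_zE[\varepsilon^2q_{z,k}(W)^2]/n$. We show that $\se_k\asymp v_k$. The upper bound follows from \eqref{env} and Assumption \ref{a5}. For the lower bound, take $u=u_1$ from Lemma \ref{l2} with $N=\lfloor\delta J\rfloor$, and let $u_\lambda=(A^*A+\lambda\Pi)^{-1}A^*Au$. By \eqref{bias0} with $\gamma=0$ and Lemma \ref{l1}, $\|u_\lambda^{(k)}-u^{(k)}\|_\infty\lesssim J^{k-3/2}$, while $\|u^{(k)}\|_\infty\gtrsim(\delta J)^{k-3/2}$. For a small fixed $\delta$, we get $\|u_\lambda^{(k)}\|_\infty\gtrsim J^{k-3/2}$. On the other hand, by \eqref{dual},
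\[
|u_\lambda^{(k)}(z)|=|\langle q_{z,k},Au\rangle_\F|\le\|q_{z,k}\|_W\|Ku\|_W\lesssim J^{-a-2}\|q_{z,k}\|_W .
\]
Hence $\sup_z\|q_{z,k}\|_W\gtrsim\sqrt n\,v_k$, and Assumption \ref{a5} gives $\se_k\gtrsim v_k$.

\textbf{Step 3.} We bound the linear term. By \eqref{qb}, rounding $z$ to a multiple of $n^{-2}$ changes $E_n[\varepsilon q_{z,k}(W)]$ by $O(\Xi/n)$. Since $J/n\le v_k$, this error divided by $v_k$ is negligible.

With probability at least $1-Bn^{-1/3}$, all $|\varepsilon_i|$ are at most $n^{1/3}$. Consider $X=\varepsilon\mathbf 1(|\varepsilon|\le n^{1/3})q_{z,k}(W)$. By \eqref{model}, Assumption \ref{a5} and \eqref{env},
\[
|EX|\le B\|q_{z,k}\|_W/n,\qquad EX^2\le n\,\se_k^2,\qquad|X|\lesssim n^{5/6}J^{1/2}v_k .
\]
By Bernstein's inequality, with probability at least $1-2n^{-3}$,
\[
|E_nX|\le\se_k\sqrt{6\log n}+Cv_k\,n^{-1/6}J^{1/2}\log n .
\]
The last term is $o(v_k)$, because $J^{1/2}\le n^{1/(4a+6)}$ and $a>0$. Take a union bound over the $O(n^2\log n)$ triples $(z,k,\lambda)$, and use Steps 1 and 2. With probability tending to one, on the whole grid,
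\begin{equation}\label{dev}
\|\widehat g_\lambda^{(k)}-g_\lambda^{(k)}\|_\infty\le\tfrac52\,\se_k\sqrt{\log n}.
\end{equation}

\textbf{Step 4.} It remains to show that $|\hse_k-\se_k|/v_k$ is negligible. Write $\|\cdot\|_n$ for the empirical $L^2$ norm and $\widehat\varepsilon=Y-\widehat g_\lambda(Z)$. By \eqref{qhat}, $\sqrt n\,\hse_k=\sup_z\|\widehat\varepsilon\,\widehat q_{z,k}\|_n$. By \eqref{qhat} and \eqref{env},
\[
\|\widehat\varepsilon\,\widehat q_{z,k}-\varepsilon q_{z,k}\|_n
\lesssim\sqrt n\,v_k\big(J^{1/2}\Delta\,\|\widehat\varepsilon\|_n+J^{1/2}\|\widehat g_\lambda-g_0\|_\infty\big).
\]
By \eqref{dev}, \eqref{bias0} with $\gamma=0$ and Lemma \ref{l1}, $J^{1/2}\|\widehat g_\lambda-g_0\|_\infty\lesssim v_1\sqrt{\log n}+J^{-1}$. Also $\|\widehat\varepsilon\|_n\le\|\varepsilon\|_n+\|\widehat g_\lambda-g_0\|_\infty$, and $\|\varepsilon\|_n=O_p(1)$. So the term in parentheses is negligible.

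Finally, let $\Sigma=(E_n-E)[\varepsilon^2\,U^{-1}\omega_W\otimes U^{-1}\omega_W]$. Its Hilbert--Schmidt norm has second moment at most $B\zeta^4/n$, and $(E_n-E)[\varepsilon^2q(W)^2]=\langle Uq,\Sigma Uq\rangle_\F$. By \eqref{env},
\[
E\sup_z\frac{|(E_n-E)[\varepsilon^2q_{z,k}(W)^2]|}{nv_k^2}\lesssim\frac J{\sqrt n}\le v_1 ,
\]
so this ratio is negligible as well. Hence $\hse_k/\se_k\to1$ in probability, uniformly on the grid. Step 2 and \eqref{dev} complete the proof.
\end{proof}

\section{Proof of Proposition \ref{prop}}

On the real line, the squared reproducing kernel norm of $\omega$ is a multiple of the integral of the squared Fourier transform divided by the density of $\mu$. Restricting to $[0,1]$ gives $\F=H^m$, with equivalent norms. Also $\|\cdot\|_W\asymp\|\cdot\|_2$. So Assumption \ref{a4}(c) is the Gagliardo--Nirenberg inequality. Steps 1 to 3 treat case (i), and Step 4 treats case (ii).

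\smallskip\noindent\textbf{Step 1.} Differentiating $Kg(w)=\int_0^wf_-(z,w)g(z)dz+\int_w^1f_+(z,w)g(z)dz$ gives
\begin{equation}\label{fred}
(Kg)^{(a)}=\chi g+Qg .
\end{equation}
Here $\chi$ is the restriction of $\partial_w^{a-1}(f_--f_+)$ to the diagonal, a smooth function without zeros, and $Q$ is the integral operator with kernel $\partial_w^af_\pm$. The same differentiation shows that $Q$ and its $L^2$ adjoint $Q^*$ are bounded from $H^t$ to $H^{t+1}$ for all integers $t\ge0$. So $K$ is bounded from $H^t$ to $H^{t+a}$. For $t=0$, this gives Assumption \ref{a4}(d).

By \eqref{fred}, $\|g\|_2\lesssim\|Kg\|_{H^a}+\|Qg\|_2$. As $Q$ is compact and $K$ is injective, it follows that $\|g\|_2\lesssim\|Kg\|_{H^a}$. In particular, the range of $K$ is closed in $H^a$. If $Kg\in H^{a+2}$, using \eqref{fred} twice gives $g\in\G$ and $\|g\|_\G\lesssim\|Kg\|_{H^{a+2}}$.

Every continuous linear functional on $H^a$ has the form $\phi\mapsto\sum_{i<a}\beta_i\phi^{(i)}(0)+\int\phi^{(a)}y$, with $y\in L^2$. It vanishes on the range of $K$ if and only if
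\[
\chi y+Q^*y=-\sum_{i<a}\beta_i\,\partial_w^if_+(\cdot,0).
\]
The solutions $(\beta,y)$ form a finite-dimensional space by the Fredholm alternative, and iterating the equation shows that $y\in C^\infty[0,1]$. For $\phi\in C_c^\infty(0,1)$ the functional equals $(-1)^a\int\phi\,y^{(a)}$. Hence there are finitely many linearly independent $\rho_l\in L^2$ with the following property: every $\phi\in C_c^\infty(0,1)$ orthogonal to them equals $Kg$ for some $g$ with $\|g\|_\G\lesssim\|\phi\|_{H^{a+2}}$.

\smallskip\noindent\textbf{Step 2.} We prove Assumption \ref{a4}(a). Let $g\in\G$ be nonzero, $\phi=Kg$ and $0<h\le1$. Let $q$ be the $L^2$ projection of $\phi$ onto splines of a large fixed degree on a uniform mesh of size $1/\lceil1/h\rceil$. The Jackson and Bernstein inequalities for splines \citep{Schumaker} give
\[
\|\phi-q\|_2\lesssim h^{a+2}\|\phi\|_{H^{a+2}},\qquad\|q\|_{H^m}\lesssim h^{-m}\|\phi\|_2 .
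\]
By \eqref{dual}, $\|\phi\|_W^2=\langle q,Ag\rangle_\F+E[\phi(W)(\phi-q)(W)]$. Therefore $\|\phi\|_2\lesssim h^{-m}\|Ag\|_\F+h^{a+2}\|g\|_\G$. By Step 1 and Sobolev interpolation,
\[
\|g\|_2\lesssim\|\phi\|_{H^a}\lesssim h^{-a}\|\phi\|_2+h^2\|\phi\|_{H^{a+2}}\lesssim h^{-a-m}\|Ag\|_\F+h^2\|g\|_\G .
\]
Take $h^d=\|Ag\|_\F/\|g\|_\G$.

\smallskip\noindent\textbf{Step 3.} We prove Assumption \ref{a4}(b). Since $K\G$ is dense in $L^2(W)$, $A^*$ is injective by \eqref{dual}. It suffices to show that
\[
\|q\|_W\lesssim h^{-a-2}\|A^*q\|_\G+h^m\|q\|_\F,\qquad0<h\le1,
\]
and then to take $h^d=\|A^*q\|_\G/\|q\|_\F$. Suppose that this fails. Then there are $q_i$ and $h_i$ with $\|q_i\|_W=1$ for which the right-hand side tends to zero. By \eqref{dual} and the density of $K\G$, $q_i\to0$ weakly in $L^2$. By interpolation, $h_i\|q_i\|_{H^1}\to0$ and $h_i\|q_i\|_\infty^2\to0$.

Let $\phi_i\in C_c^\infty(0,1)$ be the convolution of $q_i\mathbf 1_{[h_i/4,\,1-h_i/4]}$ with a standard mollifier of radius $h_i/8$. Then
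\[
\|\phi_i\|_{H^{a+2}}\lesssim h_i^{-a-2},\qquad
\|\phi_i-q_i\|_2\lesssim h_i\|q_i'\|_2+h_i^{1/2}\|q_i\|_\infty\to0 .
\]
In particular $\int\phi_i\rho_l\to0$ for each $l$. Fix $\pi_l\in C_c^\infty(0,1)$ biorthogonal to the $\rho_l$, and put $\bar\phi_i=\phi_i-\sum_l(\int\phi_i\rho_l)\pi_l$. Then $\|\bar\phi_i-q_i\|_2\to0$, so $E[q_i(W)\bar\phi_i(W)]\to1$. But by Step 1, $\bar\phi_i=Kg_i$ with $\|g_i\|_\G\lesssim h_i^{-a-2}$. Hence $E[q_i(W)\bar\phi_i(W)]=\langle A^*q_i,g_i\rangle_\G\to0$, a contradiction.

\smallskip\noindent\textbf{Step 4.} In case (ii), Assumption \ref{a4}(d) follows from the min-max principle. Put $b=a+m$. By H\"older's inequality, $\|g\|_2^{b+1}\le|g|_{-b}\,|g|_1^b$. Moreover $|g|_1\asymp\|g\|_{H^1}\lesssim\|g\|_2^{1/2}\|g\|_\G^{1/2}$. Together these give Assumption \ref{a4}(a).

For Assumption \ref{a4}(b), let $f=K^*q\in L^2[0,1]$. For every cosine polynomial $g$,
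\[
\int fg=E[q(W)Kg(W)]=\langle q,Ag\rangle_\F=\langle A^*q,g\rangle_\G,
\]
and $\|g\|_\G\lesssim|g|_2$. By duality, $|f|_b\lesssim\|q\|_\F$ and $|f|_{-2}\lesssim\|A^*q\|_\G$. Since $K$ has dense range, we also have $\|q\|_W\lesssim|f|_a$. H\"older's inequality $|f|_a\le|f|_{-2}^{m/d}|f|_b^{1-m/d}$ concludes the proof.\hfill$\square$

\end{document}
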